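# A short proof of the optimality conditions for model order reduction of stable stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Redmann and Freitag derived necessary conditions for a reduced model to be locally optimal in a weighted stochastic $\mathcal H_2$-norm. Their setting is that of mean square asymptotically stable linear systems driven by square integrable Lévy noise. We give a shorter proof in the same setting. Both sides of their four conditions are values of one gradient, which comes from differentiating a single Sylvester equation that is affine in the reduced coefficients. Apart from the existence of solutions, the only stochastic tools are the martingale property and the isometry of the Itô integral. We also reprove their output bound for zero initial states, here in mean square, and their result that nondegenerate fixed points of modified bilinear IRKA satisfy the conditions.

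## 1 Introduction

This paper concerns controlled stochastic systems

$$dx(t)=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^q N_i\,x(t-)\,dM_i(t),\qquad y(t)=Cx(t),\tag{1}$$

with $A,N_i\in\mathbb R^{n\times n}$, $B\in\mathbb R^{n\times m}$ and $C\in\mathbb R^{p\times n}$. The noise $M=(M_1,\dots,M_q)^T$ is a square integrable, mean zero Lévy process with respect to a complete, right continuous filtration $(\mathcal F_t)$. We write $\mathbb E[M(t)M(t)^T]=Kt$, where $K=(k_{ij})$ may be singular. The control is measurable and adapted, and $\|u\|_{L^2_T}^2:=\mathbb E\int_0^T\|u(s)\|^2ds<\infty$ for all $T$.

Optimization based model order reduction replaces (1) by a system of smaller order that minimizes an $\mathcal H_2$-type error. Gramian based necessary conditions for a minimum are due to Wilson [13] for deterministic linear systems and to Zhang and Lam [14] for bilinear ones. The main theorem of Redmann and Freitag [10, Theorem 2.4] extends them to (1).

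The error involves two Gramians that depend on the reduced model. The mixed Gramian solves a Sylvester equation that is affine in the reduced coefficients. The reduced Gramian solves a Lyapunov equation that is quadratic in them. In [10], both equations are differentiated entry by entry for each of three families of coefficients, which gives six sensitivity equations. Matrix calculus shortens such computations; see [12] and [11] for linear systems. One can also pose a constrained optimization problem, as was done recently for a class containing the bilinear systems [4]. However, all Gramian based derivations known to us differentiate both equations, whether separately, as constraints, or as blocks of the equation of an error system.

We show that the quadratic equation need not be differentiated. Let $\kappa(\Sigma,\hat\Sigma)$ be the inner product of the impulse responses of two stable systems, and let $\nabla_2$ be the gradient in the second argument. Since $\kappa$ is symmetric, stationarity of the squared error reads

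$$\nabla_2\kappa(\hat\Sigma,\hat\Sigma)=\nabla_2\kappa(\Sigma,\hat\Sigma).$$

One differentiation of the affine equation gives the right side for every stable $\Sigma$, and hence the left side as well. The components of this identity are exactly the conditions of [10].

The ingredients are classical. The identity says that the error is orthogonal to the tangent directions of the reduced model. For transfer functions, this principle goes back to Meier and Luenberger [7] and is developed in [6, 8]. Expressing an inner product through a Sylvester equation, and eliminating a derivative by an adjoint equation, are also standard [4, 6, 12]. Our contribution is to apply the principle directly to the Sylvester formula. Then neither the reduced Gramian nor the random impulse response has to be differentiated.

Section 2 treats multiplicative noise, with results numbered as in [10]. The complete proof of the main result, Theorem 2.4, uses only Lemma A.1, Lemma 2.1 and Theorem 2.2. Proposition 2.3 and Theorem 2.5 recover the accompanying results of [10], and Section 3 treats additive noise. No result of [10] is used in the proofs.

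## 2 Systems with multiplicative noise

We identify (1) with the tuple $\Sigma=(A,(N_i)_i,B,C)$. Let $\hat\Sigma=(\hat A,(\hat N_i)_i,\hat B,\hat C)$ be a second system, of order $r$, with the same noise, control and output dimension. All its associated objects carry a hat. We assume no relation between $n$ and $r$. Thus every statement about the pair $(\Sigma,\hat\Sigma)$ also applies to $(\hat\Sigma,\hat\Sigma)$ and $(\Sigma,\Sigma)$.

Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^TY)$ and the corresponding norm $\|\cdot\|_F$.

### 2.1 Fundamental solutions and stability

The fundamental solution $\Phi$ of $\Sigma$ is defined by

$$\Phi(t)=I+\int_0^tA\Phi(s)\,ds+\sum_i\int_0^tN_i\Phi(s-)\,dM_i(s).$$

We call $\Sigma$ *stable* if $\mathbb E\|\Phi(t)\|_F^2\le\gamma e^{-ct}$ for some $\gamma,c>0$ and all $t\geq 0$. This is the mean square asymptotic stability assumed in [10] for the full and the reduced system.

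Put $\Psi_i:=\sum_jk_{ij}N_j$. To the pair $(\Sigma,\hat\Sigma)$ we attach an operator on $\mathbb R^{n\times r}$ and its adjoint:

$$\mathcal S(X)=AX+X\hat A^T+\sum_i\Psi_iX\hat N_i^T,\qquad \mathcal S^*(Y)=A^TY+Y\hat A+\sum_i\Psi_i^TY\hat N_i .$$

Since $K$ is symmetric, the sum in $\mathcal S(X)$ equals $\sum_{i,j}k_{ij}N_iX\hat N_j^T$. The following facts are known, see [3, 10].

**Lemma 2.1.**

1. For all $X\in\mathbb R^{n\times r}$ and $t\ge0$, we have $\mathbb E[\Phi(t)X\hat\Phi(t)^T]=e^{t\mathcal S}X$.
2. If $\Sigma$ and $\hat\Sigma$ are stable, all eigenvalues of $\mathcal S$ have negative real part.
3. The stable systems of a given order form an open set.

*Proof.* A direct argument is given in Appendix B. ∎

### 2.2 The stochastic $\mathcal H_2$-inner product

Fix a weight $\mathcal W\in\mathbb R^{m\times m}$, not necessarily invertible, and put $R:=\mathcal W\mathcal W^T$. The impulse response of $\Sigma$ is $H(t)=C\Phi(t)B$. For stable systems, define

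$$\|H\|_{\mathcal L^2(\mathcal W)}^2:=\mathbb E\int_0^\infty\|H(t)\mathcal W\|_F^2\,dt,\qquad \kappa(\Sigma,\hat\Sigma):=\mathbb E\int_0^\infty\langle H(t)\mathcal W,\hat H(t)\mathcal W\rangle\,dt .$$

Then $\kappa$ is symmetric, and the squared error is

$$J(\hat\Sigma):=\|H-\hat H\|_{\mathcal L^2(\mathcal W)}^2=\kappa(\Sigma,\Sigma)-2\kappa(\Sigma,\hat\Sigma)+\kappa(\hat\Sigma,\hat\Sigma).\tag{2}$$

The Gramians $P_2\in\mathbb R^{n\times r}$ and $Q_2\in\mathbb R^{r\times n}$ of the pair $(\Sigma,\hat\Sigma)$ are defined by $\mathcal S(P_2)=-BR\hat B^T$ and $\mathcal S^*(Q_2^T)=-C^T\hat C$. Written out, these equations are

$$AP_2+P_2\hat A^T+\sum_i\Psi_iP_2\hat N_i^T=-BR\hat B^T,\tag{3}$$

$$\hat A^TQ_2+Q_2A+\sum_i\hat N_i^TQ_2\Psi_i=-\hat C^TC.\tag{4}$$

For stable systems, they are uniquely solvable by Lemma 2.1. We denote the Gramians of the pair $(\hat\Sigma,\hat\Sigma)$ by $\hat P,\hat Q$, and the first Gramian of $(\Sigma,\Sigma)$ by $P$. These are the matrices with the same names in [10].

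**Theorem 2.2.** For stable $\Sigma$ and $\hat\Sigma$,

$$\kappa(\Sigma,\hat\Sigma)=\langle C^T\hat C,P_2\rangle,\tag{5}$$

and both $P_2$ and $\kappa$ are smooth functions of the pair $(\Sigma,\hat\Sigma)$. In particular,

$$J(\hat\Sigma)=\operatorname{tr}(CPC^T)-2\operatorname{tr}(CP_2\hat C^T)+\operatorname{tr}(\hat C\hat P\hat C^T).$$

*Proof.* We have $\langle H\mathcal W,\hat H\mathcal W\rangle=\langle C^T\hat C,\Phi BR\hat B^T\hat\Phi^T\rangle$. Take expectations and integrate. Lemma 2.1 and $\int_0^\infty e^{t\mathcal S}dt=-\mathcal S^{-1}$ give (5). Smoothness follows from Cramer's rule, and the last formula follows from (2). ∎

The next bound explains why one minimizes $J$. It is not needed for Theorem 2.4.

**Proposition 2.3.** Let $\Sigma$ and $\hat\Sigma$ be stable, with $x(0)=0$ and $\hat x(0)=0$. Then, for all $T>0$,

$$\sup_{t\in[0,T]}\big(\mathbb E\|y(t)-\hat y(t)\|^2\big)^{1/2}\le\|H-\hat H\|_{\mathcal L^2(I)}\|u\|_{L^2_T}.$$

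*Proof.* The stacked state $(x,\hat x)$ with output $y-\hat y$ is a stable system of the form (1), with impulse response $H-\hat H$. It therefore suffices to bound the output $y$ of a single system $\Sigma$ by $\|H\|_{\mathcal L^2(I)}\|u\|_{L^2_T}$.

Let $\mathcal S$ belong to $(\Sigma,\Sigma)$ and fix $t\le T$. For $s\in[0,t]$, put

$$F(s)=\mathbb E[x(s)x(s)^T],\qquad G(s)=\mathbb E[\Phi(t-s)^TC^TC\,\Phi(t-s)]\succeq0 .$$

Lemma A.1 gives $F'=\mathcal S(F)+\mathbb E[Bux^T+xu^TB^T]$ almost everywhere. Lemma 2.1 gives $\langle G(s),X\rangle=\langle C^TC,e^{(t-s)\mathcal S}X\rangle$ for all $X$. Hence the absolutely continuous function $v=\langle G,F\rangle=\mathbb E\|G^{1/2}x\|^2$ satisfies

$$v'=\langle G,F'-\mathcal S(F)\rangle=2\,\mathbb E[x^TGBu]\le2\sqrt v\;\|G^{1/2}B\|_F\,(\mathbb E\|u\|^2)^{1/2}.$$

Here $v(0)=0$, $v(t)=\mathbb E\|y(t)\|^2$ and $\|G(s)^{1/2}B\|_F^2=\mathbb E\|H(t-s)\|_F^2$. Divide by $2\sqrt{v+\varepsilon}$, integrate, and let $\varepsilon\downarrow0$. This yields

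$$(\mathbb E\|y(t)\|^2)^{1/2}\le\int_0^t(\mathbb E\|H(t-s)\|_F^2)^{1/2}(\mathbb E\|u(s)\|^2)^{1/2}ds .$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Remark 1.** This implies the bound on $\mathbb E\|y(t)-\hat y(t)\|$ in [10, Proposition 2.3]. The proof there uses $\Phi^{-1}$, which need not exist when the noise has jumps. For example, if $n=q=1$, $N_1=-1$ and $M$ is a compensated Poisson process, then $\Phi$ vanishes from the first jump on. The argument above covers such cases.

### 2.3 Conditions for $\mathcal L^2(\mathcal W)$-optimality and model order reduction

We now prove the main theorem.

**Theorem 2.4** (Redmann and Freitag). Let $\Sigma$ be stable, and let $\hat\Sigma$ be a local minimizer of $\|H-\hat H\|_{\mathcal L^2(\mathcal W)}$ among the stable systems of order $r$. Then

$$\begin{aligned}
&\text{(a)}\quad \hat C\hat P=CP_2, &&\text{(b)}\quad \hat Q\hat P=Q_2P_2,\\
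&\text{(c)}\quad \hat Q\hat\Psi_i\hat P=Q_2\Psi_iP_2\quad(i=1,\dots,q),\qquad &&\text{(d)}\quad \hat Q\hat BR=Q_2BR,
\end{aligned}\tag{6}$$

where $\Psi_i=\sum_jk_{ij}N_j$, $\hat\Psi_i=\sum_jk_{ij}\hat N_j$ and $R=\mathcal W\mathcal W^T$.

*Proof.* Keep the first argument of $\kappa$ fixed. Let $\delta$ denote the derivative in the second argument along an arbitrary direction $(\delta\hat A,(\delta\hat N_i)_i,\delta\hat B,\delta\hat C)$. Differentiating (3) gives

$$-\mathcal S(\delta P_2)=P_2\,\delta\hat A^T+\sum_i\Psi_iP_2\,\delta\hat N_i^T+BR\,\delta\hat B^T .$$

Since $C^T\hat C=-\mathcal S^*(Q_2^T)$, formula (5) yields

$$\begin{aligned}
\delta\kappa&=\langle Q_2^T,-\mathcal S(\delta P_2)\rangle+\langle C^T\delta\hat C,P_2\rangle\\
&=\langle Q_2P_2,\delta\hat A\rangle+\sum_i\langle Q_2\Psi_iP_2,\delta\hat N_i\rangle+\langle Q_2BR,\delta\hat B\rangle+\langle CP_2,\delta\hat C\rangle .
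\end{aligned}$$

This holds at every stable pair, so in particular at $(\hat\Sigma,\hat\Sigma)$. Thus

$$\begin{aligned}
\nabla_2\kappa(\Sigma,\hat\Sigma)&=\big(Q_2P_2,\ (Q_2\Psi_iP_2)_i,\ Q_2BR,\ CP_2\big),\\
\nabla_2\kappa(\hat\Sigma,\hat\Sigma)&=\big(\hat Q\hat P,\ (\hat Q\hat\Psi_i\hat P)_i,\ \hat Q\hat BR,\ \hat C\hat P\big).
\end{aligned}$$

As $\kappa$ is smooth and symmetric, the chain rule applied to (2) gives

$$\nabla J(\hat\Sigma)=2\nabla_2\kappa(\hat\Sigma,\hat\Sigma)-2\nabla_2\kappa(\Sigma,\hat\Sigma).\tag{7}$$

The stable systems form an open set, so (7) vanishes at a local minimizer. This is (6). ∎

**Remark 2.** By (7), the conditions (6) characterize the stationary points of $J$. The proof does not require minimal realizations, a diagonalizable $\hat A$, or invertibility of $K$, $\mathcal W$, $\hat P$ or $\hat Q$.

To solve (6), Redmann and Freitag adapt the bilinear iterative rational Krylov algorithm (IRKA) of Benner and Breiten [2].

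**Algorithm 1** (modified bilinear IRKA [10]). Starting from a guess $\hat\Sigma$, repeat the following steps.

1. Diagonalize $\hat A$ as $D=S\hat AS^{-1}$. Put $\tilde B=S\hat B$, $\tilde C=\hat CS^{-1}$ and $\tilde N_i=S\hat N_iS^{-1}$.
2. Solve
$$AV_0+V_0D+\sum_i\Psi_iV_0\tilde N_i^T=-BR\tilde B^T,\qquad A^TW_0+W_0D+\sum_i\Psi_i^TW_0\tilde N_i=-C^T\tilde C.$$
3. Choose orthonormal bases $V$ and $W$ of the ranges of $V_0$ and $W_0$. Put $Z=(W^TV)^{-1}W^T$.
4. Replace $\hat\Sigma$ by $(ZAV,(ZN_iV)_i,ZB,CV)$.

We say that the algorithm has *converged* at $\hat\Sigma$ if these steps can be carried out and return $\hat\Sigma$ up to a change of state coordinates. Carrying them out requires that $\hat A$ is diagonalizable, that $V_0$ and $W_0$ have rank $r$, and that $W^TV$ is invertible.

**Theorem 2.5.** Suppose that Algorithm 1 has converged at $\hat\Sigma$. Suppose also that the equations defining $P_2,Q_2,\hat P,\hat Q$ are uniquely solvable, as they are if $\Sigma$ and $\hat\Sigma$ are stable. Then (6) holds.

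*Proof.* Appendix C verifies the four conditions together. ∎

## 3 Systems with additive noise

Now let

$$dx=[Ax+B_1u]\,dt+B_2\,dM,\qquad y=Cx.$$

The reduced model in [10] has output $\hat y=\hat C_1\hat x_1+\hat C_2\hat x_2$, where

$$d\hat x_1=[\hat A_1\hat x_1+\hat B_1u]\,dt,\qquad d\hat x_2=\hat A_2\hat x_2\,dt+\hat B_2\,dM .$$

Assume that all initial states are zero and that all eigenvalues of $A,\hat A_1,\hat A_2$ have negative real part.

### 3.1 Two step reduced order model

For $k=1,2$, put $\Delta_k(t)=Ce^{At}B_k-\hat C_ke^{\hat A_kt}\hat B_k$. Then

$$y(t)-\hat y(t)=\int_0^t\Delta_1(t-s)u(s)\,ds+\int_0^t\Delta_2(t-s)\,dM(s).$$

Let $\mathcal E_1=\|\Delta_1\|_{\mathcal L^2(I)}$ and $\mathcal E_2=\|\Delta_2\|_{\mathcal L^2(K^{1/2})}$. As in [10], apply the Cauchy–Schwarz inequality to the first integral and the Itô isometry to the second. This gives

$$\sup_{t\in[0,T]}\big(\mathbb E\|y(t)-\hat y(t)\|^2\big)^{1/2}\le\mathcal E_1\|u\|_{L^2_T}+\mathcal E_2.\tag{8}$$

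Each $\mathcal E_k^2$ is the function $J$ with $B=B_k$ and $N_i=\hat N_i=0$. By (7), its local minimizers over $(\hat A_k,\hat B_k,\hat C_k)$ satisfy (a), (b) and (d), with $R=I$ for $k=1$ and $R=K$ for $k=2$.

### 3.2 One step reduced order model

Suppose that $\hat A_1=\hat A_2$ and $\hat C_1=\hat C_2$. Then $\mathcal E_3^2:=\mathcal E_1^2+\mathcal E_2^2$ is the function $J$ with $N_i=\hat N_i=0$, $B=[B_1\ \ B_2]$ and $\mathcal W=\operatorname{diag}(I,K^{1/2})$. The right side of (8) is at most $\mathcal E_3(1+\|u\|_{L^2_T}^2)^{1/2}$. By (7), local minimizers of $\mathcal E_3$ again satisfy (a), (b) and (d).

The two step and one step algorithms of [10] are Algorithm 1 with these data, so Theorem 2.5 applies to them under its stated hypotheses.

## 4 Conclusions

For stable systems, the conditions of Redmann and Freitag say that $\kappa(\Sigma,\cdot)$ and $\kappa(\hat\Sigma,\cdot)$ have the same gradient at $\hat\Sigma$. This explains why the two sides of each condition have the same form, and it reduces the proof to one differentiation of an affine equation. As in [10], the conditions are only necessary for a minimum, and no claim is made that the iteration converges.

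## Appendix A. A product rule in the mean

We use two basic facts of stochastic integration, see [1, 9].

First, equation (1) with a deterministic initial state has a unique adapted càdlàg solution, and its second moments are bounded on bounded intervals.

Second, let $b_i,\hat b_i$ be predictable matrix processes with the same number of columns, square integrable on each $\Omega\times[0,T]$. Then $L=\sum_i\int_0^\cdot b_i\,dM_i$ and $\hat L=\sum_i\int_0^\cdot\hat b_i\,dM_i$ are square integrable, mean zero martingales, and the Itô isometry holds:

$$\mathbb E[L(t)\hat L(t)^T]=\sum_{i,j}k_{ij}\int_0^t\mathbb E[b_i\hat b_j^T]\,ds.\tag{9}$$

The expectation of Itô's product formula follows directly, without any discussion of brackets or jumps.

**Lemma A.1.** Let $Y=Y_0+\int_0^\cdot a\,ds+L$ and $\hat Y=\hat Y_0+\int_0^\cdot\hat a\,ds+\hat L$. Here $Y_0,\hat Y_0$ are deterministic, and $a,\hat a$ are measurable, adapted and square integrable on each $\Omega\times[0,T]$. Then

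$$\mathbb E[Y(t)\hat Y(t)^T]=Y_0\hat Y_0^T+\int_0^t\mathbb E\Big[a\hat Y^T+Y\hat a^T+\sum_{i,j}k_{ij}b_i\hat b_j^T\Big]ds .$$

*Proof.* The processes $U=Y-L$ and $\hat U=\hat Y-\hat L$ are absolutely continuous, so

$$U(t)\hat U(t)^T=Y_0\hat Y_0^T+\int_0^t(a\hat U^T+U\hat a^T)\,ds.$$

Conditioning on $\mathcal F_s$ gives $\mathbb E[a(s)\hat L(t)^T]=\mathbb E[a(s)\hat L(s)^T]$ for $s\le t$, and likewise with the hats exchanged. Hence

$$\mathbb E[U(t)\hat L(t)^T]=\int_0^t\mathbb E[a\hat L^T]\,ds,\qquad\mathbb E[L(t)\hat U(t)^T]=\int_0^t\mathbb E[L\hat a^T]\,ds .$$

Add these two identities and (9) to the expectation of the first one. ∎

## Appendix B. Proof of Lemma 2.1

1. Apply Lemma A.1 to $Y=\Phi X$ and $\hat Y=\hat\Phi$. Left limits can be dropped in $ds$-integrals, because a càdlàg path has only countably many jumps. The locally bounded function $F(t)=\mathbb E[\Phi(t)X\hat\Phi(t)^T]$ therefore satisfies $F(t)=X+\int_0^t\mathcal S(F(s))\,ds$. Hence $F(t)=e^{t\mathcal S}X$.

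2. By part 1 and the Cauchy–Schwarz inequality, for every $X$,
$$\|e^{t\mathcal S}X\|_F\le\|X\|_F\,(\mathbb E\|\Phi(t)\|_F^2)^{1/2}(\mathbb E\|\hat\Phi(t)\|_F^2)^{1/2}\longrightarrow0\qquad(t\to\infty).$$
So all eigenvalues of $\mathcal S$ have negative real part.

3. For the pair $(\Sigma,\Sigma)$, part 1 gives $\mathbb E\|\Phi(t)\|_F^2=\operatorname{tr}(e^{t\mathcal S}I)$. Together with part 2, this shows that $\Sigma$ is stable exactly when all eigenvalues of this $\mathcal S$ have negative real part. That is an open condition on the coefficients. ∎

## Appendix C. Proof of Theorem 2.5

We project the Sylvester equations and use uniqueness. This device is known from the bilinear case, see [2] and the proof of [5, Theorem 3.1]. It replaces the Kronecker product computation in [10]. The matrices $S,V,W$ may be complex. Transposes are taken without conjugation, and unique solvability of a real linear equation persists over $\mathbb C$.

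Since $D=D^T$, step 2 of the algorithm says that $V_0S^{-T}$ solves (3) and that $(W_0S)^T$ solves (4). So $V_0=P_2S^T$ and $W_0=Q_2^TS^{-1}$. Thus $P_2$ has the same column space as $V$, and $Q_2$ has the same row space as $Z$.

Replacing $V$ by $V\Theta$, with $\Theta$ invertible, replaces $Z$ by $\Theta^{-1}Z$. This preserves both spaces and changes the coordinates of the system in step 4. We may therefore assume that

$$ZV=I,\qquad\hat\Sigma=(ZAV,(ZN_iV)_i,ZB,CV),\qquad P_2=VX,\qquad Q_2=YZ$$

for some $r\times r$ matrices $X$ and $Y$. In particular, $\hat\Psi_i=Z\Psi_iV$.

Multiply (3) by $Z$ from the left and (4) by $V$ from the right:

$$\hat AX+X\hat A^T+\sum_i\hat\Psi_iX\hat N_i^T=-\hat BR\hat B^T,\qquad\hat A^TY+Y\hat A+\sum_i\hat N_i^TY\hat\Psi_i=-\hat C^T\hat C .$$

These are the equations defining $\hat P$ and $\hat Q$. By uniqueness, $P_2=V\hat P$ and $Q_2=\hat QZ$. Substituting these into the right sides of (6) gives the left sides. ∎
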